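# Descent Without Invariants: A Global Łojasiewicz Inequality and the Convergence of Adam in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for deep linear networks started at an arbitrary point rest on matrices that the Euclidean gradient flow conserves. Line searches, preconditioners and adaptive steps destroy these invariants. We show that they are not needed. We prove a Łojasiewicz inequality on entire, unbounded sublevel sets of the loss, with constants independent of the depth and of the hidden widths. It implies that, in a network with $N$ layers, every curve making a uniformly acute angle with the negative gradient has length $O(\sqrt N)$, and this order is optimal. Consequently, line-search methods converge from every initialization, and so do full-batch Adam, RMSProp and Muon with small steps. This settles the deterministic part of a question of Chitour, Liao and Couillet. We then show that these adaptive methods reach a *global* minimum: from almost every initialization when there is one hidden layer, and at any depth, with high probability, from a Gaussian initialization in the feature-learning scaling once the width is of order $N^3$.

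## 1. Introduction

Neural networks are mostly trained with adaptive methods such as Adam [19], whereas the mathematical theory of their training is mostly about plain gradient descent. This gap is present even for linear networks, the simplest models in which depth makes the loss non-convex.

The landscape of linear networks is well understood: local minima are global, and with two hidden layers or more some saddle points have no direction of negative curvature [2, 18]. The landscape does not tell us whether an algorithm converges, because the sublevel sets of the loss are unbounded. Chitour, Liao and Couillet [7] removed this obstacle for the gradient flow. The matrices $W_{j+1}^{\mathsf T}W_{j+1}-W_jW_j^{\mathsf T}$ are constant along the flow, this keeps the weights bounded, and Łojasiewicz's theorem gives convergence. They also stated the *overfitting conjecture* (OVF), according to which the limit is a global minimum for almost every initialization, and proved it for one hidden layer.

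Later results for arbitrary initial points draw boundedness from the same source. The hypotheses were relaxed in [4]. Gradient descent was treated in [23] by showing that the invariants drift little, and in [15] by comparison with the flow. That comparison was extended to momentum in [16]. For stochastic gradient descent, a coercive penalty is added in [24], and the dynamical analysis of Adam in [5] assumes coercivity. Adam does not approach the gradient flow as its step tends to zero, so these arguments do not apply to it.

We address the following question, raised in [7, Remark 2]. Does convergence survive when the direction of motion is only required to satisfy an angle condition, and does it extend to optimizers such as Adam? By a theorem of Absil, Mahony and Andrews [1], a trajectory satisfying an angle condition either converges or escapes to infinity. The problem is to rule out escape without any conserved quantity.

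In this paper, we do so through a gradient inequality that holds at every level of the loss and for weights of every size (Theorem 2.2). It bounds the length of all descent curves independently of the widths (Theorem 2.3), and gives the convergence of line-search and adaptive methods (Corollary 2.4 and Theorem 2.6). The length bound also leads to global optimality (Theorem 2.7). A criterion from [7] says that a saddle point can lack negative curvature only if the product of the inner layers has very small rank. In a wide network, such points are farther from the initialization than any descent curve can travel.

The closest earlier inequality is due to Elhishi, Roux and d'Aspremont [13]; see also [17]. They obtain the sharp Łojasiewicz exponent of deep matrix factorization near zero loss, below a threshold that shrinks with the depth. The identities of Lemma 3.1, and the division into two regimes according to which identity is used, appear in their paper, which credits similar arguments to [22]. What is new here is the treatment of all levels, including those of saddle points, for general analytic losses and uniformly in the depth. There the residual does not vanish, and the product of the layer gradients can be zero by nilpotency.

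Global optimality at any depth is known for gradient descent under balancedness and a margin condition [3], for wide networks in the kernel regime [12], and for the gradient flow at infinite width [8]. For two layers, see [26]. Theorem 2.7 concerns adaptive methods at finite width, outside the kernel regime. All our results use exact gradients, and we do not prove (OVF) for narrow deep networks.

*Structure of the paper.* Section 2 sets up the model, states the inequality and derives the convergence results. Section 3 proves the inequality. Section 4 proves convergence to global minima.

*Notations.* We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, and $\|\cdot\|$ for the operator norm. "Almost every" refers to Lebesgue measure.

## 2. System Model and Main Results

### 2.1. Problem Setup

A linear network with $H\ge1$ hidden layers has $N:=H+1$ weight matrices $W_j\in\mathbb R^{d_j\times d_{j-1}}$, where $d_0=d_x$ and $d_N=d_y$. The hidden widths $d_1,\dots,d_H$ are arbitrary. Let $\mathcal X$ be the space of tuples $W=(W_1,\dots,W_N)$. As in [7], we put $(\Pi W)_j^k=W_k\cdots W_j$, an empty product being the identity. The loss is
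$$L(W)=\ell\big((\Pi W)_1^N\big),$$
and $\nabla_jL$ is its gradient with respect to $W_j$. The following assumption is in force throughout.

**Assumption 1** (Analytic Loss). The function $\ell:\mathbb R^{d_y\times d_x}\to\mathbb R$ is real analytic. There are orthogonal projectors $\pi_x,\pi_y$ such that $\ell(P)=\ell(\pi_yP\pi_x)$ for all $P$, and such that $\ell$ has bounded sublevel sets on the subspace $\{P=\pi_yP\pi_x\}$.

**Remark 1.** The square loss $\frac12|Y-PX|^2$ satisfies this for all data $(X,Y)$, with $\pi_y=I$ and $\pi_x$ the projector on the range of $X$. So does the softmax cross-entropy whenever it has a minimizer: it is strictly convex on the above subspace if $\pi_y$ projects on the vectors with zero sum.

**Definition 2.1** (Descent Curve). Let $\delta\in(0,1]$. A locally absolutely continuous curve $W:[0,T)\to\mathcal X$, $T\le\infty$, is a *$\delta$-descent curve* if, for almost every $t$,
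$$-\langle\nabla L(W),\dot W\rangle\ge\delta\min\big(1,|\nabla L(W)|\big)\,|\dot W|,\qquad\text{and }\dot W=0\text{ if }\nabla L(W)=0 .$$

Without the minimum, this is the usual angle condition. The weaker form will let us treat Adam with a value of $\delta$ independent of the dimension.

### 2.2. Convergence Analysis

Fix a level $L_0>\min\ell$, and set
$$R(W)=\big(\|W_1\|^2+\|W_N\|^2\big)^{1/2}.$$
This function is $1$-Lipschitz on $\mathcal X$. Our main inequality, proved in Section 3, is the following.

**Theorem 2.2** (Global Łojasiewicz Inequality). *There are a finite set $\mathcal V\subset\mathbb R$ and constants $c,\alpha\in(0,1)$, depending only on $\ell$ and $L_0$, with the following property. Put $s(u)=\min(1,\operatorname{dist}(u,\mathcal V))$. For every depth, all hidden widths and every $W$ with $L(W)\le L_0$, at least one of the inequalities*
$$\|W_1\|\,\|\nabla_1L\|+\|W_N\|\,\|\nabla_NL\|\ge c\,s^{1-\alpha},\tag{1}$$
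$$\Big(\prod_{j=1}^N\|\nabla_jL\|\Big)^{1/N}\ge c\,s^{1-\alpha/N}\tag{2}$$
*holds with $s=s(L(W))$. In particular,*
$$\big(1+R(W)\big)\,|\nabla L(W)|\ge c\,s^{1-\alpha/N}.\tag{3}$$

Gradient inequalities with a weight of linear growth are classical in the study of semialgebraic functions at infinity, where the exponent can in general equal $1$ [9]. What matters in (3) is that the exponent is smaller than $1$. The integration argument of Łojasiewicz and Kurdyka [20] then controls the logarithm of the length.

**Theorem 2.3** (Length of Descent Curves). *There is a constant $\Gamma$, depending only on $\ell$ and $L_0$, such that every $\delta$-descent curve with $L(W(0))\le L_0$ satisfies*
$$\int_0^T|\dot W|\,dt\le\big(e^{\Gamma/\delta}-1\big)\big(\sqrt N+R(W(0))\big).$$

*Proof.* For $u\notin\mathcal V$ put
$$\varphi(u)=c^{-1}\big(s(u)^{\alpha-1}+N^{-1}s(u)^{\alpha/N-1}\big),$$
and put $\varphi=0$ on $\mathcal V$. Both $s^{\alpha-1}$ and $N^{-1}s^{\alpha/N-1}$ have integral $1/\alpha$ over $(0,1)$. Hence
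$$\int_{\min\ell}^{L_0}\varphi\le\Gamma:=c^{-1}\big(2(L_0-\min\ell)+4\,\#\mathcal V/\alpha\big).$$

We claim that, if $L(W)\le L_0$ and $L(W)\notin\mathcal V$, then
$$\big(\sqrt N+R(W)\big)\,\varphi(L(W))\,\min\big(1,|\nabla L(W)|\big)\ge1 .\tag{4}$$
This is clear if $|\nabla L|\ge1$, because $\varphi\ge1$ off $\mathcal V$. Otherwise we use Theorem 2.2. In case (1), the Cauchy–Schwarz inequality gives $R|\nabla L|\ge cs^{1-\alpha}$. In case (2), the inequality of arithmetic and geometric means gives $|\nabla L|\ge c\sqrt N s^{1-\alpha/N}$. Either bound implies (4).

The function $u(t)=L(W(t))$ is locally absolutely continuous and non-increasing. Almost everywhere on $\{u\in\mathcal V\}$ we have $\dot u=0$, and hence $\dot W=0$. Put
$$\omega(t)=\sqrt N+R(W(0))+\int_0^t|\dot W|,$$
so that $\omega(t)\ge\sqrt N+R(W(t))$. By (4), almost everywhere,
$$\dot\omega=|\dot W|\le\delta^{-1}\,\omega\,\varphi(u)\,(-\dot u).$$
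Integrating gives $\log(\omega(t)/\omega(0))\le\Gamma/\delta$. ∎

**Corollary 2.4** (Global Convergence of Descent Methods).

*i) Let $\dot W=-A(t)\nabla L(W)$, where $A(t)$ is measurable and symmetric with $aI\preceq A(t)\preceq I$ for some $a>0$. Every solution exists for all $t\ge0$ and converges to a critical point.*

*ii) Let $(W^k)$ be a sequence with $W^{k+1}=W^k$ whenever $\nabla L(W^k)=0$, and with*
$$L(W^k)-L(W^{k+1})\ge\delta\min\big(1,|\nabla L(W^k)|\big)\,|W^{k+1}-W^k| .$$
*Then $\sum_k|W^{k+1}-W^k|<\infty$.*

*Proof.* i) Since $A^2\preceq A$, we have $\langle g,Ag\rangle\ge|Ag|\,\langle g,Ag\rangle^{1/2}\ge\sqrt a\,|g|\,|Ag|$ for all $g$. Solutions are therefore $\sqrt a$-descent curves and have finite length. The limit is critical because $|\dot W|\ge a|\nabla L|$.

ii) Let $u_k=L(W^k)-\lim_iL(W^i)$. If some $u_k$ vanishes, the sequence is constant from then on. Otherwise $s(L(W^k))\ge u_k>0$ for large $k$. With $\theta=\alpha/N$, inequality (3) and the concavity of $u^\theta$ give
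$$|W^{k+1}-W^k|\le\big(1+R(W^k)\big)\varepsilon_k,\qquad\varepsilon_k=\frac{u_k^\theta-u_{k+1}^\theta}{c\delta\theta}.$$
The $\varepsilon_k$ are summable, and $1+R(W^{k+1})\le(1+R(W^k))(1+\varepsilon_k)$. So $R(W^k)$ is bounded and the steps are summable. ∎

Item ii) covers every line-search method that combines an angle condition with Armijo's sufficient decrease, with no upper bound on the steps. If the steps satisfy both Wolfe conditions, the limit is critical by Zoutendijk's theorem.

**Remark 2** (Sharpness). The dependence of Theorem 2.3 on $N$, $\delta$ and $R$ has the right form.

First take all dimensions equal to $1$ and $\ell(p)=\frac12(p+1)^2$. The gradient flow from $(1,\dots,1)$ runs along the diagonal to the origin, so its length is $\sqrt N$.

Next take $N=2$, all dimensions equal to $2$, and $\ell(P)=\frac12|P-I|^2$. For $\tau\in(0,1)$ and $r\ge1$, let
$$z=(\tau,\sqrt{1-\tau^2})^{\mathsf T},\qquad W_1=\operatorname{diag}(1/r,r),\qquad W_2=(I-\tau ze_1^{\mathsf T})W_1^{-1}.$$
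Then $L=\tau^2/2$ and
$$\nabla_2L=-\frac\tau r\,ze_1^{\mathsf T},\qquad\nabla_1L=-\frac{\tau\sqrt{1-\tau^2}}r\,e_2e_1^{\mathsf T}.$$
Letting $r\to\infty$ shows that the weight $1+R$ in (3) cannot be replaced by one of slower growth. Now take $\tau=\frac12-t$ and $r=r_0e^{\kappa t}$ for $0\le t\le\frac14$, with $\kappa,r_0\ge1$. Then $|\dot W|\le5\kappa r$, $|\nabla L|\le\sqrt2\,\tau/r$ and $-\dot L=\tau$. The angle condition holds with $\delta=1/(8\kappa)$, while $\|W_1\|$ is multiplied by $e^{1/(32\delta)}$. The last diagonal entry of $W_2^{\mathsf T}W_2-W_1W_1^{\mathsf T}$ equals $r^{-2}-r^2$, so the invariants are not even approximately conserved.

**Remark 3** (Symmetry is not enough). Consider $f(x_1,x_2,y)=h(x_1y,x_2y^2)$, with the coercive polynomial $h(u,v)=v+v^2-\frac23u^3+u^4$. Its gradient flow conserves $x_1^2+2x_2^2-y^2$, and therefore has bounded trajectories. Let $v(u)=u^3+O(u^4)$ solve $u\,\partial_uh+2v\,\partial_vh=0$. As $u\downarrow0$, the curve $(1/u,\,v(u)/u^4,\,u^2)$ goes to infinity in the direction $(1,1,0)$, and $\nabla f\sim u^4(-2,1,0)$ along it. It eventually satisfies the angle condition with $\delta=1/4$. Thus invariants that confine the gradient flow need not confine other descent curves.

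### 2.3. Adaptive Methods

For a sequence $(g^i)$ in $\mathcal X$ and a fixed $\gamma\in(0,1)$, write $[g]_k=\max_{i\le k}\gamma^{k-i}|g^i|$.

**Definition 2.5** (Adaptive Method). Let $0\le\beta<\gamma<1$. An *adaptive method* with step $\eta>0$ is an iteration
$$g^k=\nabla L(W^k),\qquad m^k=\frac{\sum_{i=0}^k\beta^{k-i}g^i}{\sum_{i=0}^k\beta^{k-i}},\qquad W^{k+1}=W^k-\eta A_km^k,$$
where the symmetric operators $A_k=A_k(g^0,\dots,g^k)$ on $\mathcal X$ satisfy:

- **(A1)** $\dfrac a{1+[g]_k}\,I\preceq A_k\preceq I$ for some $a\in(0,1]$;
- **(A2)** for every $B$ there is $b(B)$ such that $\|A_k(g)-A_k(\tilde g)\|\le b(B)\,[g-\tilde g]_k$ for all $k$ and all sequences bounded by $B$;
- **(A3)** $A_k(0,\dots,0)$ converges to an operator $A_\infty$.

We call $\beta,\gamma,a,b$ the *parameters* of the method.

Note that $g^k\to0$ implies $A_k\to A_\infty\succeq aI$. Constant preconditioners are examples, and so are the following.

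*Adam* [19]. Let $v^k$ be the average of the entrywise squares of $g^0,\dots,g^k$, with weights proportional to $\beta_2^{k-i}$. Adam with bias correction, constants $\beta,\beta_2\in[0,1)$ and $\epsilon>0$, and learning rate $\eta\epsilon$ corresponds to
$$A_k=\operatorname{diag}\big(\epsilon/(\epsilon+\sqrt{v^k})\big).$$
Take $\gamma>\max(\beta,\sqrt{\beta_2})$ and $C_0=(1-\beta_2/\gamma^2)^{-1/2}$. Each entry of $\sqrt{v^k}$ is a seminorm of $(g^0,\dots,g^k)$ bounded by $C_0[g]_k$. So (A1)–(A3) hold with $a=\min(1,\epsilon/C_0)$, $b=C_0/\epsilon$ and $A_\infty=I$. The case $\beta=0$ is RMSProp with bias correction.

*Muon* [14], with the above momentum. A fixed number of Newton–Schulz steps moves layer $j$ along $-q(UU^{\mathsf T})U$, where $U=m_j^k/(|m_j^k|+\epsilon)$ and $q$ is a polynomial that is positive on $[0,1]$. Here $A_k$ multiplies layer $j$ on the left by
$$\frac{\epsilon}{|m_j^k|+\epsilon}\cdot\frac{q(UU^{\mathsf T})}{\max_{[0,1]}q}.$$
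This matrix is a Lipschitz function of $m^k_j$, and $m^k$ is linear in $g$ with $|m^k|\le[g]_k/(1-\beta/\gamma)$. Conditions (A1)–(A3) follow.

In both examples, the parameters do not depend on the architecture. For $\rho>0$, set
$$\mathcal B=\{W:\ L(W)\le L_0,\ \max_j\|W_j\|\le\rho\},\qquad D=\big(e^{3\Gamma/\sqrt a}-1\big)\big(\sqrt N+2\rho\big).$$
Every bounded set of initializations lies in such a set $\mathcal B$.

**Theorem 2.6** (Global Convergence of Adaptive Methods). *There is $\eta_0>0$, depending only on $\ell,L_0,\rho,N$ and the parameters of the method, such that for every $\eta\le\eta_0$ and every $W^0\in\mathcal B$,*
$$\sum_k|W^{k+1}-W^k|\le D,$$
*and $W^k$ converges to a critical point of $L$.*

*Proof.* Let $r=\rho+D+1$, and let $\Omega$ be the convex set $\{\max_j\|W_j\|\le r\}$. On $\Omega$, the product $(\Pi W)_1^N$ has operator norm at most $r^N$. Its first and second derivatives in a direction $w$ have Frobenius norms at most $Nr^{N-1}|w|$ and $N^2r^{N-2}|w|^2$. Hence $|\nabla L|$ and $\|\nabla^2L\|$ are bounded on $\Omega$ by a number $B\ge1$ that does not depend on the hidden widths. Put
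$$\kappa=2\eta B,\qquad\kappa'=\sum_{i\ge0}\beta^i\big((1-\kappa)^{-i}-1\big),\qquad\delta=\sqrt a/3 .$$
Both $\kappa$ and $\kappa'$ tend to $0$ with $\eta$. We choose $\eta_0$ so that
$$\kappa\le1-\gamma,\qquad\kappa+\kappa'\le\tfrac18\sqrt{a/(1+B)} .$$

We prove by induction on $k$ that the polygonal line through $W^0,\dots,W^k$ is a $\delta$-descent curve, and that $|g^{i+1}-g^i|\le\kappa|g^i|$ for $i<k$.

Assume this holds for $k$. By Theorem 2.3, the line has length at most $D$. Moreover,
$$|g^{k-i}|\le(1-\kappa)^{-i}|g^k|,\qquad|g^{k-i}-g^k|\le\big((1-\kappa)^{-i}-1\big)|g^k| .$$
It follows that $[g]_k=|g^k|$ and $|m^k-g^k|\le\kappa'|g^k|$. If $g^k=0$, then $W^{k+1}=W^k$ and there is nothing to prove.

Otherwise let $p=A_km^k\ne0$. The step has length $\eta|p|\le2\eta|g^k|\le1$, so the segment $[W^k,W^{k+1}]$ lies in $\Omega$. The gradient $g$ at any point of the segment therefore satisfies $|g-g^k|\le\kappa|g^k|$, and in particular $g\ne0$. Put $\nu=\sqrt{a/(1+|g^k|)}$. As in Corollary 2.4 i), condition (A1) gives $\langle m^k,p\rangle\ge\nu|m^k||p|$. Hence
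$$\frac{\langle g,p\rangle}{|p|}\ge\big(\nu(1-\kappa')-\kappa-\kappa'\big)|g^k|\ge\frac34\nu|g^k|\ge\frac34\sqrt{\frac a2}\,\min(1,|g^k|)\ge\delta\min(1,|g|),$$
where the last inequality uses $|g|\le\frac98|g^k|$. This completes the induction.

The whole polygonal line thus has length at most $D$. Finally, $|W^{k+1}-W^k|\ge\frac{7\eta a}{8(1+B)}|g^k|$, so $g^k\to0$. ∎

### 2.4. Conjecture (OVF) for Adaptive Methods

It remains to identify the limit. The next theorem is proved in Section 4.

**Theorem 2.7** (Convergence to Global Minima). *Assume that $\ell$ is convex. After decreasing $\eta_0$, with the same dependence, an adaptive method with step $\eta\le\eta_0$ converges to a point whose product $(\Pi W)_1^N$ minimizes $\ell$ in each of the following cases.*

*i) If $H=1$ and $d_1\ge d_y$, for almost every $W^0\in\mathcal B$.*

*ii) If $H\ge2$, $\sigma>0$ and all hidden widths equal $d\ge d_y+D^2/\sigma^2$, for almost every $W^0\in\mathcal B$ such that the singular values of $W_2^0,\dots,W_H^0$ are at least $\sigma$.*

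*iii) If $H\ge2$, all hidden widths equal $d\ge CN^3/\sigma^2$, and the entries of $W^0$ are independent, those of $W^0_j$ having law $\mathcal N(0,\sigma_j^2/d)$, with probability at least*
$$1-(d_x+2)\,N\exp\big(-d/(2048N^2)\big).$$
*Here $0<\sigma_j\le1$, $\sigma=\min_{2\le j\le H}\sigma_j$, and $C$ depends only on $\ell$ and $a$. In this case $\eta_0$ depends only on $\ell$, $N$ and the parameters of the method.*

For the square loss, the limit is a least-squares solution. Item i) extends the second main theorem of [7] to Adam. In item ii), the width required is linear in the depth. In item iii), the scales $\sigma_j$ may be small, so the layers may have to move far relative to their initial operator norms. No linearization around $W^0$ is involved.

## 3. Study of Critical Values

In this section we prove Theorem 2.2. For a matrix $P\in\mathbb R^{d_y\times d_x}$, we write $G=\nabla\ell(P)$. Let $K$ be a closed ball centered at $0$ that contains $\{P=\pi_yP\pi_x:\ \ell(P)\le L_0\}$.

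### 3.1. Reduction to the Product Matrix

The following identities (compare [13, Lemmas 2.2 and 2.3]) remove the architecture from the problem.

**Lemma 3.1.** *For $W\in\mathcal X$ and $P=\pi_y(\Pi W)_1^N\pi_x$,*
$$\pi_xW_1^{\mathsf T}\,\nabla_1L=P^{\mathsf T}G,\qquad\nabla_NL\;W_N^{\mathsf T}\pi_y=GP^{\mathsf T},\qquad\nabla_NL\cdots\nabla_1L=G(P^{\mathsf T}G)^{N-1}.$$

*Proof.* By Assumption 1, $\nabla\ell((\Pi W)_1^N)=G=\pi_yG\pi_x$. Hence
$$\nabla_jL=\big[(\Pi W)_{j+1}^N\big]^{\mathsf T}G\,\big[(\Pi W)_1^{j-1}\big]^{\mathsf T},$$
which gives the first two identities. In the product of the gradients, two consecutive factors $G$ are separated by $[(\Pi W)_1^j]^{\mathsf T}[(\Pi W)_{j+1}^N]^{\mathsf T}=[(\Pi W)_1^N]^{\mathsf T}$. Inserting the projectors gives the third identity. ∎

We must show that $G(P^{\mathsf T}G)^{N-1}$ is not too small when $P^{\mathsf T}G$ and $GP^{\mathsf T}$ are small. In the second example of Remark 2, $P^{\mathsf T}G$ is nilpotent and $GP^{\mathsf T}G=0$. The next lemma shows that, along an arc on which the two matrices are as small as the variation of the loss, $P^{\mathsf T}G$ is far from nilpotent.

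### 3.2. Analysis Along Analytic Arcs

For $s>0$, let $E(P,s)\subset\mathbb C^{d_x}$ be the sum of the generalized eigenspaces of $P^{\mathsf T}G$ for the eigenvalues of modulus at least $s/(2d_x)$.

**Lemma 3.2.** *Let $P(t)$ be analytic near $t=0$, and assume that $s(t)=|\ell(P(t))-\ell(P(0))|$ is not identically zero. If*
$$\|P^{\mathsf T}G\|+\|GP^{\mathsf T}\|=O(s)\quad\text{as }t\downarrow0,$$
*then there are unit vectors $w(t)\in E(P(t),s(t))$, for small $t>0$, such that $|Gw|/s\to\infty$.*

*Proof.* *Step 1: a triangular limit.* The convergent power series in $t$ form a discrete valuation ring, so $P$ has a Smith normal form $P=U\Delta V$. Here $U(t)$ and $V(t)$ are analytic and invertible at $0$. The only non-zero entries of $\Delta$ are $\Delta_{ii}=t^{n_i}$ for $i\le r$, with integers $0\le n_1\le\dots\le n_r$. Set $n_i=\infty$ for $r<i\le d_x$, and let $F=U^{\mathsf T}GV^{\mathsf T}$. Then
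$$\Delta^{\mathsf T}F=V^{-\mathsf T}(P^{\mathsf T}G)V^{\mathsf T},\qquad F\Delta^{\mathsf T}=U^{\mathsf T}(GP^{\mathsf T})U^{-\mathsf T},$$
so both matrices are $O(s)$. A bounded quotient of analytic functions has a limit, so
$$Q=\lim_{t\downarrow0}\Delta^{\mathsf T}F/s$$
exists. The rows of $Q$ with index $i>r$ are zero. If $i,j\le r$ and $n_i>n_j$, then
$$(\Delta^{\mathsf T}F)_{ij}=t^{n_i-n_j}(F\Delta^{\mathsf T})_{ij}=o(s).$$
Thus $Q_{ij}=0$ whenever $n_i>n_j$. In other words, $Q$ is block upper triangular, with one diagonal block $Q^{(n)}$ for each value $n$ taken by the $n_i$.

*Step 2: a non-zero eigenvalue.* Let $\nu\ge1$ be the order of vanishing of $s$ at $0$, so that $t\frac d{dt}\ell(P)=\pm\nu s\,(1+o(1))$. Differentiating $P=U\Delta V$ also gives
$$t\frac d{dt}\ell(P)=t\langle GP^{\mathsf T},U'U^{-1}\rangle+t\langle P^{\mathsf T}G,V^{-1}V'\rangle+\sum_{i\le r}n_it^{n_i}F_{ii}.$$
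The first two terms are $O(ts)$. Since $F$ is bounded, the terms of the sum with $n_i>\nu$ are $o(s)$. Dividing by $s$ and letting $t\downarrow0$, we obtain
$$\pm\nu=\sum_{n=1}^{\nu}n\operatorname{tr}Q^{(n)},$$
where absent blocks have trace zero. Hence $\sum_{n=1}^\nu|\operatorname{tr}Q^{(n)}|\ge1$. These blocks have total size at most $d_x$, so one of them has an eigenvalue $\lambda$ with $|\lambda|\ge1/d_x$.

*Step 3: the vector $w$.* The space $E_0$ spanned by the basis vectors $e_i$ with $n_i=0$ is invariant under $Q$. By Step 2, $\lambda$ is an eigenvalue of the map induced on $\mathbb C^{d_x}/E_0$. The generalized eigenspace of $Q$ for $\lambda$ is therefore not contained in $E_0$. As $Q$ maps this eigenspace onto itself, it contains a vector $y_0$ with $Qy_0\notin E_0$. So $(Qy_0)_i\ne0$ for some $i\le r$ with $n_i>0$.

Take a circle around $\lambda$, of radius less than $1/(2d_x)$, whose closed disk contains no other eigenvalue of $Q$. Let $y(t)$ be the image of $y_0$ under the Riesz projector of $\Delta^{\mathsf T}F/s$ for this circle. Then $y(t)\to y_0$ and $V^{\mathsf T}y\in E(P,s)$. Moreover,
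$$t^{n_i}(Fy)_i/s\to(Qy_0)_i\ne0 .$$
Since $n_i>0$, it follows that $|Fy|/s\to\infty$. As $GV^{\mathsf T}y=U^{-\mathsf T}Fy$, the vector $w=V^{\mathsf T}y/|V^{\mathsf T}y|$ has the required property. ∎

### 3.3. From Arcs to Uniform Bounds

We call a set or a function *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the graphs of the restrictions of $\ell$ and $\nabla\ell$ to $K$. It is stable under Boolean operations and projections, hence under first-order formulas. We use two classical facts [6, 11].

- **Curve selection.** If $P_0$ lies in the closure of a definable set $S$, there is a curve $P(t)$, analytic near $0$, with $P(0)=P_0$ and $P(t)\in S$ for small $t>0$.
- **Polynomial growth.** A definable function $f:[1,\infty)\to\mathbb R$ satisfies $|f(M)|\le M^p$ for some $p$ and all large $M$.

Let
$$S=\{P\in K:\ P^{\mathsf T}G=0,\ GP^{\mathsf T}=0\},\qquad\mathcal V=\ell(S).$$
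The set $\mathcal V$ contains $\ell(0)$. By Lemma 3.1, it also contains every critical value of $L$ up to $L_0$, for every architecture.

**Lemma 3.3.** *The set $\mathcal V$ is finite.*

*Proof.* Otherwise, since $S$ is compact, there is $P_0\in S$ in the closure of $S\cap\{\ell\ne\ell(P_0)\}$. Curve selection gives an arc to which Lemma 3.2 applies. But $P^{\mathsf T}G=0$ on this arc, so $E(P,s)=\{0\}$, a contradiction. ∎

From now on, $s=\min(1,\operatorname{dist}(\ell(P),\mathcal V))$.

**Proposition 1.** *There are $c,\alpha\in(0,1)$ such that every $P\in K$ satisfies*
$$\|P^{\mathsf T}G\|+\|GP^{\mathsf T}\|\ge c\,s^{1-\alpha},\tag{5}$$
*or else*
$$\|G(P^{\mathsf T}G)^{n-1}\|\ge c^ns^{n-\alpha}\quad\text{for all }n\ge1 .\tag{6}$$

*Proof.* For $M\ge1$, let $S_M$ be the set of $P\in K$ such that $s>0$,
$$\|P^{\mathsf T}G\|+\|GP^{\mathsf T}\|\le Ms,\qquad\text{and}\qquad|Gw|\le M^{d_x}s\,|w|\ \text{ for all }w\in E(P,s).$$
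This family is definable. Indeed, $w\in E(P,s)$ if and only if $\prod_{i=1}^{d_x}(P^{\mathsf T}G-\lambda_i)\,w=0$ for some complex numbers $\lambda_i$ of modulus at least $s/(2d_x)$.

Let $f(M)$ be the infimum of $s$ over $S_M$, with $f(M)=1$ if $S_M$ is empty. If $f(M)=0$, the closure of $S_M$ contains a point $P_0$ with $\ell(P_0)\in\mathcal V$. Near $P_0$ we have $s=|\ell(P)-\ell(P_0)|$, so curve selection gives an arc that contradicts Lemma 3.2. Hence $f$ is positive. It is also definable and non-increasing. Applying polynomial growth to $1/f$, we find $c_0\in(0,1)$ and $p\ge2$ such that
$$f(M)\ge2c_0M^{-p}\quad\text{for all }M\ge1 .$$
We take $\alpha=1/p$.

If $s=0$, then (5) is trivial. On the compact set $\{P\in K:\ s\ge c_0\}$, the left side of (5) is continuous and positive, so (5) holds there for small $c$.

Suppose now that $0<s<c_0$, and put $M=(c_0/s)^\alpha$. Then $f(M)\ge2s$, so $P\notin S_M$. If $\|P^{\mathsf T}G\|+\|GP^{\mathsf T}\|>Ms=c_0^\alpha s^{1-\alpha}$, we get (5). Otherwise there is a unit vector $w\in E(P,s)$ with
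$$|Gw|>M^{d_x}s .$$
Let $T$ be the restriction of $P^{\mathsf T}G/s$ to $E(P,s)$. It has norm at most $M$, and its eigenvalues have modulus at least $1/(2d_x)$. For $|z|\le1/(4d_x)$, we thus have $\|T-z\|\le2M$ and $|\det(T-z)|\ge(4d_x)^{-d_x}$. Since the modulus of a determinant is the product of the singular values,
$$\|(T-z)^{-1}\|\le C_1M^{d_x-1},\qquad C_1=(8d_x)^{d_x}.$$
Cauchy's estimates for the series $(T-z)^{-1}=\sum_{j\ge1}z^{j-1}T^{-j}$ give
$$\|T^{-j}\|\le C_1M^{d_x-1}(4d_x)^j,$$
and this also holds for $j=0$. Finally, $Gw=s^{1-n}\,G(P^{\mathsf T}G)^{n-1}\,T^{1-n}w$. Therefore
$$\|G(P^{\mathsf T}G)^{n-1}\|\ge\frac{Ms^n}{C_1(4d_x)^{n-1}}=\frac{c_0^\alpha\,s^{n-\alpha}}{C_1(4d_x)^{n-1}} .$$
This is (6), provided that $c\le\min\big(c_0^\alpha/C_1,\,1/(4d_x)\big)$. ∎

*Proof of Theorem 2.2.* If $L(W)\le L_0$, then $P=\pi_y(\Pi W)_1^N\pi_x$ lies in $K$ and $\ell(P)=L(W)$. By Lemma 3.1, (5) implies (1), and (6) with $n=N$ implies (2). Since $s\le1$, each of (1) and (2) implies (3). ∎

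## 4. On the Conjecture (OVF) for Adaptive Methods

### 4.1. Analysis of the Hessian

A critical point is a *strict saddle* if the Hessian of $L$ has a negative eigenvalue there. Put $Z=(\Pi W)_2^H$ and
$$\mathcal Z=\{W\in\mathcal X:\ \operatorname{rank}Z<d_y\}.$$
The next lemma is the argument of [7, Proposition 4 iii)], written for a general loss.

**Lemma 4.1.** *Let $W\notin\mathcal Z$ be a critical point with $G=\nabla\ell((\Pi W)_1^N)\ne0$. Then $W$ is a strict saddle.*

*Proof.* We have $\nabla_1L=(W_NZ)^{\mathsf T}G=0$, so $\operatorname{rank}(W_NZ)<d_y\le\operatorname{rank}Z$. Choose $x$ with $W_NZx=0$ and $|Zx|=1$, and choose $u,v$ with $u^{\mathsf T}Gv=-1$. Replace $W_1$ by $W_1+txv^{\mathsf T}$, and $W_N$ by $W_N+t\lambda u(Zx)^{\mathsf T}$. The product becomes
$$(\Pi W)_1^N+t\lambda\,u(Zx)^{\mathsf T}ZW_1+t^2\lambda\,uv^{\mathsf T}.$$
The second derivative of $L$ in $t$ at $0$ is $-2\lambda+O(\lambda^2)$, which is negative for small $\lambda>0$. ∎

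### 4.2. Avoidance of Strict Saddles

Avoidance of strict saddles is classical for gradient descent and the heavy-ball method [21, 25]. An adaptive method is in general neither smooth nor autonomous, and its auxiliary variables start from prescribed values. We therefore apply the usual invariant cone argument directly to pairs of trajectories.

**Proposition 2.** *After decreasing $\eta_0$, with the same dependence, the following holds for every $\eta\le\eta_0$. The set of $W^0\in\mathcal B$ from which the method converges to a strict saddle has measure zero.*

*Proof.* We keep $\Omega$ and $B$ from the proof of Theorem 2.6. For two trajectories $W^k,\tilde W^k$ starting in $\mathcal B$, put
$$x^k=W^k-\tilde W^k,\qquad y^k=x^k-x^{k-1},\qquad\mu^k=m^k-\tilde m^k .$$

*Step 1: trajectories do not merge.* Both trajectories stay in $\Omega$, so $[g-\tilde g]_k\le B[x]_k$ and $|\mu^k|\le B[x]_k/(1-\beta/\gamma)$. We have
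$$y^{k+1}=-\eta A_k\mu^k-\eta(A_k-\tilde A_k)\tilde m^k .\tag{7}$$
By (A2), $|y^{k+1}|\le C_2\eta[x]_k$, where $C_2=B/(1-\beta/\gamma)+b(B)B^2$. Decrease $\eta_0$ so that $C_2\eta\le(1-\gamma)/4$. An induction then gives $[x]_k=|x^k|$ and $|x^{k+1}|\ge\gamma|x^k|$. Hence
$$|x^k|\ge\gamma^k|x^0|,\qquad|y^k|\le\frac{1-\gamma}{4\gamma}\,|x^k| .\tag{8}$$

*Step 2: linearization.* Fix a strict saddle $W_*$ with Hessian $\mathsf H$. The momentum satisfies $m^k=\beta_km^{k-1}+(1-\beta_k)g^k$ for numbers $\beta_k\to\beta$. For $\tau\in(0,1)$ and $k_0\ge1$, let $\mathcal S(\tau,k_0)$ be the set of $W^0\in\mathcal B$ such that
$$\max\big(|W^k-W_*|,\ |m^k|,\ \|A_k-A_\infty\|,\ |\beta_k-\beta|\big)\le\tau\quad\text{for all }k\ge k_0-1 .$$
Take two trajectories starting in this set. By (7) and Step 1,
$$y^{k+1}=-\eta A_\infty\mu^k+O(\tau|x^k|)\qquad(k\ge k_0-1),$$
$$\mu^k=\beta\mu^{k-1}+(1-\beta)\mathsf Hx^k+O(\tau|x^k|)\qquad(k\ge k_0).$$
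The implied constants do not depend on $\tau$, $k$, $k_0$ or the trajectories. So the bounded sequence $z^k=(x^k,y^k)$ satisfies, for $k\ge k_0$,
$$z^{k+1}=\mathcal Tz^k+O(\tau|z^k|),\tag{9}$$
where
$$\mathcal T(x,y)=(x+y',y'),\qquad y'=\beta y-\eta(1-\beta)A_\infty\mathsf Hx .$$

*Step 3: an unstable linear form.* The operator $\mathsf HA_\infty$ is similar to $A_\infty^{1/2}\mathsf HA_\infty^{1/2}$, so it has a unit eigenvector $e$ with eigenvalue $-\lambda<0$. Let $h=\eta(1-\beta)\lambda$. By the intermediate value theorem, there is $\theta\in[0,\beta/(1-\beta)]$ with
$$\theta\big(1+h(1+\theta)\big)=\beta(1+\theta).$$
The form $\phi(x,y)=\langle e,x+\theta y\rangle$ then satisfies $\phi\circ\mathcal T=(1+h(1+\theta))\,\phi$. Write $\mathcal X^2=E^u\oplus E^{cs}$ for the spectral subspaces of $\mathcal T$ with eigenvalues of modulus $>1$ and $\le1$. Since $1+h(1+\theta)>1$, the form $\phi$ vanishes on $E^{cs}$.

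*Step 4: the cone.* Choose $\varepsilon>0$ and a norm $|\cdot|_*$ for which $\mathcal T$ expands $E^u$ by at least $1+3\varepsilon$ and $E^{cs}$ by at most $1+\varepsilon$. Fix $\zeta>0$. If $\tau$ is small in terms of $\zeta$, then (9) preserves the cone $|z_u|_*>\zeta|z_{cs}|_*$, and inside it multiplies $|z_u|_*$ by at least $1+2\varepsilon$ at each step. As $(z^k)$ is bounded, $z^{k_0}$ lies outside this cone.

By Step 3 and (8), we can choose $\zeta$ so small that this forces $|\phi(z^{k_0})|\le\frac14|x^{k_0}|$. This fixes $\tau=\tau(W_*)$, independently of $k_0$. Since $\theta\le\gamma/(1-\gamma)$, (8) also gives $\theta|y^{k_0}|\le\frac14|x^{k_0}|$. Therefore
$$|\langle e,x^{k_0}\rangle|\le\tfrac12|x^{k_0}| .$$
The image of $\mathcal S(\tau,k_0)$ under $W^0\mapsto W^{k_0}$ thus lies in a Lipschitz graph over $e^\perp$, and has measure zero. By (8), this map has a Lipschitz inverse, so $\mathcal S(\tau,k_0)$ has measure zero.

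Every trajectory from $\mathcal B$ whose limit lies in the open ball of radius $\tau(W_*)$ around $W_*$ starts in some $\mathcal S(\tau(W_*),k_0)$, because $g^k\to0$. Countably many such balls cover the strict saddles, which finishes the proof. ∎

### 4.3. Proof of Theorem 2.7

Let $W^0\in\mathcal B$ satisfy
$$\operatorname{dist}(W^0,\mathcal Z)>D .\tag{10}$$
By Theorem 2.6, the method converges to a critical point outside $\mathcal Z$. By Proposition 2, for almost every such $W^0$ the limit is not a strict saddle. Lemma 4.1 then gives $G=0$, so the product minimizes the convex function $\ell$. It remains to check (10).

*Case i).* Here $Z=I_{d_1}$, so $\mathcal Z$ is empty.

In the other two cases, let $W'\in\mathcal Z$ and $k_j=\dim\ker W_j'$. Sylvester's rank inequality gives
$$\sum_{j=2}^Hk_j\ge d-d_y+1 .\tag{11}$$

*Case ii).* Applying $W_j^0-W_j'$ to an orthonormal basis of $\ker W_j'$, we get $|W_j^0-W_j'|^2\ge k_j\sigma^2$. By (11), $\operatorname{dist}(W^0,\mathcal Z)^2\ge(d-d_y+1)\sigma^2>D^2$.

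*Case iii).* We use the following bound [10, Theorem II.13]. For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the events
$$\{s_{\max}\ge\sqrt p+\sqrt q+t\}\qquad\text{and}\qquad\{s_{\min}\le\sqrt p-\sqrt q-t\},$$
concerning its extreme singular values, has probability at most $e^{-t^2/2}$. Enlarging $C$, we may assume that $d\ge4\max(N^2,d_x,d_y)$. Let $k=\lfloor d/(4N)\rfloor\ge d/(8N)$, and let $F\subset\mathbb R^d$ be the span of the first $d-k$ basis vectors. We apply the bound three times.

- For each $j$, we have $\|W_j^0\|\le3$, except with probability $e^{-d/2}$.
- For each $i\le d_x$ and $j\le H$, conditionally on the earlier layers, $W_j^0$ multiplies the norm of $(\Pi W^0)_1^{j-1}e_i$ by at most $1+2/N$, except with probability $e^{-d/(2N^2)}$. This is the case $q=1$, $t=\sqrt d/N$.
- For each $2\le j\le H$, we have $|W_j^0x|\ge\sigma|x|/(32N)$ for all $x\in F$, except with probability $e^{-d/(2048N^2)}$. Here we take $t=k/(4\sqrt d)$ and use $\sqrt d-\sqrt{d-k}\ge k/(2\sqrt d)$.

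All these events hold together with the probability stated in the theorem. By the first two, $|(\Pi W^0)_1^N|\le3e^2\sqrt{d_x}$. Hence $W^0\in\mathcal B$, with $\rho=3$ and a level $L_0$ that depends only on $\ell$. In particular, $D^2\le C'N$, where $C'$ depends only on $\ell$ and $a$.

Since $\dim(F\cap\ker W_j')\ge k_j-k$, the third event and (11) give
$$\operatorname{dist}(W^0,\mathcal Z)^2\ge(d-d_y-Nk)\,\frac{\sigma^2}{(32N)^2}\ge\frac{d\,\sigma^2}{2048N^2}.$$
This exceeds $D^2$ if $C>2048\,C'$. The law of $W^0$ is absolutely continuous, so the exceptional set of Proposition 2 has probability zero. ∎

**Remark 4** (Rate). Suppose that $\ell$ is strongly convex and that its minimizer has rank $d_y$. Near the limit, the first identity of Lemma 3.1 gives $|\nabla L|^2\ge c'(L-\min\ell)$ for some $c'>0$. By the proof of Theorem 2.6, each step lowers $L$ by at least a constant times $|g^k|^2$. In Theorem 2.7, the loss then converges at a linear rate.

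## 5. Conclusion

The convergence of training in linear networks does not depend on the invariants of the Euclidean gradient flow. It follows from an inequality satisfied by the loss itself, and so it is shared by all descent curves and by a class of adaptive methods that includes Adam. Because the constants in this inequality do not depend on the architecture, trajectories in wide networks are too short to reach the saddle points without negative curvature, and almost surely end at global minima.

Three limitations remain. First, $c$ and $\alpha$ come from subanalytic geometry and are not explicit, so we obtain no numerical step size or iteration count. Second, for Adam we use exact gradients and a learning rate that is small compared with $\epsilon$; mini-batch noise and the oscillations produced by larger rates require other arguments. Third, in a narrow deep network our results only show that the limit almost surely has a positive semidefinite Hessian. Whether (OVF) holds there for adaptive methods is left open.
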